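# Iterative Thresholding for Demixing under an Unknown Law of Superposition: Exact Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of several block-sparse components from a few Gaussian measurements that have passed through an unknown smooth function. The function need not be monotone, and it may combine the components nonlinearly. Assuming that it has a nonzero linear part, we determine the minimax error up to constant factors. The result covers every non-integer Hölder exponent $\alpha>1$, every noise level in $[0,1]$, and every sample size $n$ above a constant multiple of the model complexity $d$. The optimal error is attained by a linearly convergent hard thresholding algorithm that never estimates the function. For noiseless observations of a linear superposition, the error is of order $d/(n^{\alpha+1}\log^{\lfloor\alpha\rfloor-1}(en/d))$, whereas earlier demixing guarantees for unknown links decay as $\sqrt{d/n}$. For analytic links such as the sigmoid, $O(d+\log(1/\kappa))$ such observations give accuracy $\kappa$.

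## 1 Introduction

Demixing asks for two or more structured vectors, given observations of their superposition [3]. Soltani and Hegde [1] studied the model $y=g(X(\Phi\theta_1+\Psi\theta_2))+e$. Here $X\in\mathbb R^{n\times p}$ is a random design, $\Phi$ and $\Psi$ are incoherent orthonormal bases, and each component has $s$ nonzero entries arranged in blocks of length $b$. The complexity of this model is
$$d=s+\frac sb\log\frac{ep}{s},$$
which is $O(s)$ once $b\ge\log(ep/s)$. Their algorithm converges linearly from $O(d)$ samples, and its error vanishes with the noise. However, it evaluates the link $g$ in every iteration.

We determine what is lost when $g$ is unknown. We also allow the way in which the components combine to be unknown:
$$y_i=g\big(\langle x_i,\beta_1\rangle,\dots,\langle x_i,\beta_r\rangle\big)+e_i,\qquad x_i\sim\mathcal N(0,I_p),\quad e_i\sim\mathcal N(0,\sigma^2).\tag{1.1}$$
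All the $x_i$ and $e_i$ are independent, and each *index* $\beta_j$ is a sum of block-sparse components. The model of [1] has $r=1$ and $\beta_1=\Phi\theta_1+\Psi\theta_2$. Taking $r=2$, $\beta_1=\Phi\theta_1$ and $\beta_2=\Psi\theta_2$ gives an unknown nonlinear mixture of the same two components.

Three obstacles arise: (i) the residual that drives the algorithm of [1] cannot be computed; (ii) $O(d)$ samples leave no room for fresh data in each iteration; and (iii) a lower bound must work without noise, for a link that is fixed before the design is drawn.

In this paper we overcome these obstacles for $\alpha$-smooth links with a nonzero linear part. For $n\ge Cd$, the minimax error has the following order. Definition 2.3 gives the formula at intermediate noise levels.

| Setting | Minimax error |
|---|---|
| $\sigma=0$, $r=1$ | $\dfrac{d}{n^{\alpha+1}\log^{\lfloor\alpha\rfloor-1}(en/d)}$ |
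| $\sigma=0$, $r=2$ | $n^{-\alpha/2}\sqrt{\dfrac{d}{n\log(en/d)}}$ |
| $\sigma=0$, $r\ge3$ | $n^{-\alpha/r}\sqrt{d/n}$ |
| $\sigma\ge n^{-\alpha/r}$ | $\sigma\sqrt{d/n}$ |

The last line is the rate for a known link. Knowledge of the link therefore matters only below the noise level $n^{-\alpha/r}$. For $r\le2$ and very small noise, the rate is governed by unusually tight clusters of samples.

Unknown links have been studied before. The standard approach treats the nonlinearity as additional noise [4, 5, 7]. Its error bound is of order $\sqrt{d/n}$ even when $\sigma=0$, and the demixing guarantees in [2, 6] have the same limitation. For known quantizers, the rate $d/n$ is attainable up to logarithms [8]. For monotone links, Boufounos [9] proposed using the order of the observations, and the simulations in [10] indicate an error of order $n^{-2}$ from orderings in fixed dimension. High-accuracy recovery is known for polynomial links of bounded degree [11] and for actively chosen queries [12]. To our knowledge, the low-noise minimax rate for (1.1) was not known, even for one index with no sparsity.

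Several ideas below are borrowed. Block thresholding comes from [18, 1], and the initialization from [5, 2]. Repeated localization along estimated indices appears in [13], and removal of a smooth nuisance by differencing in [14]. Close pairs in a random design are exploited in [15, 16]. Rounding an estimate so that the data can be reused is Le Cam's device [17, §5.7]. The lower bound mixes score functions as in Blachman's argument [22].

## 2 Preliminaries

Let $\|\cdot\|$ denote the Euclidean or spectral norm. Let $\Phi_1,\dots,\Phi_J$ be orthonormal bases of $\mathbb R^p$, and put $\Gamma=[\Phi_1\ \cdots\ \Phi_J]$. The coordinates of $\mathbb R^p$ are divided into blocks of length $b$, where $b$ divides $s$ and $p$. Let $\mathcal D$ be the set of vectors $t=[t_1;\dots;t_J]$ in which each $t_l$ has at most $s/b$ nonzero blocks. Define $\mathcal D_2$ in the same way with $2s/b$.

The bases are divided into $r$ known nonempty groups. We write $t^{(j)}$ for $t$ with all components outside group $j$ set to zero. The unknown parameter is $\theta\in\mathcal D$, with $\beta_j=\Gamma\theta^{(j)}$ and $B=[\beta_1\ \cdots\ \beta_r]$.

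Fix $K\ge2$ and $\alpha=q+\gamma$, where $q\ge1$ is an integer and $0<\gamma<1$. Positive constants $c,C$ depend only on $(J,\alpha,K)$. Throughout, $0\le\sigma\le1$ and $n>4d$.

**Definition 2.1.** The bases are *$\varepsilon$-incoherent* if $|\langle\Phi_lu,\Phi_{l'}v\rangle|\le\varepsilon$ for all $l\ne l'$ and all unit vectors $u,v$ with at most $s/b$ nonzero blocks.

Let $\mathcal P$ be the Euclidean projection onto $\mathcal D$, which keeps the $s/b$ largest blocks of each component. Put $\|v\|_*=\max\{\langle v,t\rangle:t\in\mathcal D_2,\ \|t\|=1\}$. Then
$$\|\Gamma^T\Gamma t-t\|_*\le2J\varepsilon\|t\|\quad(t\in\mathcal D_2),\qquad \|\mathcal P(v)-t\|\le2\|v-t\|_*\quad(t\in\mathcal D).\tag{2.1}$$
The first inequality follows by splitting each component in two. For the second, restrict $v$ to the union of the block supports of $t$ and $\mathcal P(v)$. This restriction is at least as close to $\mathcal P(v)$ as to $t$.

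Taking a $1/2$-net on each support gives a fixed set of at most $e^{Cd}$ unit vectors $t$ such that $\|v\|_*\le2\max_t\langle v,t\rangle$ for all $v$. We call it *the net*.

**Definition 2.2.** A pair $(\theta,g)$ with $\theta\in\mathcal D$ is *admissible* if:

1. $|g(0)|\le K$, the partial derivatives of $g$ of orders $1,\dots,q$ are bounded by $K$, and those of order $q$ are $\gamma$-Hölder with constant $K$;
2. $\|\beta_j\|=1$ and $\mu_j:=\mathbb E\,\partial_jg(B^Tx)\ge1/K$ for every $j$.

The lengths of the $\beta_j$ and the signs of the $\mu_j$ are conventions, since both can be absorbed into $g$.

**Definition 2.3.** Put $L(\tau)=1+q^{-1}\log(1/\tau)$. Let $\chi(\tau)=1$ for $\tau\ge1$, and for $0<\tau<1$ let
$$\chi(\tau)=\begin{cases}\tau L(\tau)^{q-1},&r=1,\\ \tau^2L(\tau),&r=2,\\ \tau^2,&r\ge3.\end{cases}$$
The *effective sample size* at accuracy $\rho>0$ is
$$m(\rho)=n\Big(\frac{\rho}{\sigma+\rho}\Big)^2\chi\big(n^{\alpha/r}(\sigma+\rho)\big).$$
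The *critical radius* $R$ is the solution of $m(R)=d$.

Solving this equation gives the table in Section 1. On $(0,1)$ we have $\tau\chi'(\tau)/\chi(\tau)\ge1/q$. Hence $m$ is nondecreasing, and its logarithmic derivative with respect to $\log\rho$ is at least $1/q$ while $m<n/4$. Therefore
$$m(\lambda\rho)\ge\min\{\lambda^{1/q}m(\rho),\,n/4\}\qquad(\lambda\ge1).\tag{2.2}$$
Since $\min(1,\tau^2)\le\chi(\tau)\le\tau^{1/q}$, we also have $n^{-C}\le R\le2\sqrt{d/n}$.

Besides the usual concentration inequalities, we use three standard facts.

- **Hanson–Wright inequality** [19]. If $a$ has independent centered entries with bounded subgaussian norms, then
$$\mathbb P(|a^T\Pi a-\mathbb Ea^T\Pi a|>u)\le2\exp\big(-c\min\{u^2/\|\Pi\|_F^2,\ u/\|\Pi\|\}\big).$$
- **De Bruijn's identity** [20, 21]. Let $Z$ be a random vector with finite variance, and let $N$ be an independent standard Gaussian vector. Then the mutual information satisfies $I(N;Z+\rho N)=\int_0^\rho\xi\,\mathcal J(Z+\xi N)\,d\xi$. Here $\mathcal J$ is the expected squared norm of the score, and both sides equal the gain in differential entropy from $Z$ to $Z+\rho N$.
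- **Fano's inequality** [23]. If a parameter is uniform on $M\ge2$ values, and its mutual information with the data is at most a small absolute constant times $\log M$, then no rule identifies it with probability above $2/3$.

## 3 Algorithm and main theory

Our algorithm replaces the residual of [1] by $\Pi y$, where $\Pi$ is a sparse matrix that nearly cancels every smooth function of the current indices.

**The filter.** We are given points $\hat z_1,\dots,\hat z_n\in\mathbb R^r$, a radius $\rho$, and a small constant $\delta$. Apply the standard normal distribution function to each coordinate of $\hat z_i$, obtaining $U_i\in[0,1]^r$. Divide $[\delta,1-\delta]^r$ into $\lceil n^{1/r}\rceil^r$ congruent cubes, called cells. Put $Q=\binom{q+r}{r}$, and call a cell *full* if it contains at least $Q+1$ of the $U_i$.

In a full cell, let $S$ consist of the first $Q+1$ sample indices. By dimension counting, there is a unit vector $a\in\mathbb R^n$ supported on $S$ with $\sum_ia_iP(U_i)=0$ for all polynomials $P$ of degree at most $q$. For points in general position it is unique up to sign. Define the *width* $w$ and *weight* $\omega$ of the cell, and the filter $\Pi$, by
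$$w=\min_{i_0\in S}\sum_{i\in S}|a_i|\,\|U_i-U_{i_0}\|^\alpha,\qquad \omega=\frac{(\sigma+\rho)^2}{w^2+(\sigma+\rho)^2},\qquad \Pi=\sum_{\text{full cells}}\omega\,aa^T.$$
The vectors $a$ have disjoint supports, so $0\preceq\Pi\preceq I$.

Let $\mathcal S(t)=\sum_jt^{(j)}/\|\Gamma t^{(j)}\|$. Let $[t]_\rho$ denote $t$ with each entry rounded toward zero to a multiple of $\rho/(2\sqrt{Js})$. For $t\in\mathcal D$ we have $[t]_\rho\in\mathcal D$ and $\|[t]_\rho-t\|\le\rho/2$.

> **Algorithm 1: Link-free demixing with hard thresholding**
>
> **Inputs:** $\Gamma,X,y,s,b,\alpha,\sigma$, and constants $\delta,\Lambda$.
>
> **Initialization:** $\tilde t\leftarrow\mathcal P(\Gamma^TX^Ty/n)$; $\ \hat\mu_j\leftarrow\|\Gamma\tilde t^{(j)}\|$ for all $j$; $\ \rho\leftarrow\delta$; $\ t\leftarrow[\mathcal S(\tilde t)]_\rho$.
>
> **While** $\rho>\Lambda R$:
> 1. Let $A\in\mathbb R^{p\times r}$ be the Gram–Schmidt basis of $\Gamma t^{(1)},\dots,\Gamma t^{(r)}$.
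> 2. Form the filter $\Pi$ from $\hat z_i=A^Tx_i$ and $\rho$.
> 3. $v\leftarrow(I-AA^T)X^T\Pi y/\operatorname{tr}\Pi$.
> 4. $\tilde t\leftarrow\mathcal P\big(\sum_j\hat\mu_jt^{(j)}+\Gamma^Tv\big)$.
> 5. $\rho\leftarrow\rho/2$; $\ t\leftarrow[\mathcal S(\tilde t)]_\rho$.
>
> **Return** $\hat\theta=t$. If any step is undefined, return $0$.

An iteration uses $O(1)$ products with $X$, $\Gamma$ and their transposes, and $O(n+p)$ further operations. Our first theorem gives its convergence rate and sample complexity.

**Theorem 3.1.** *There are constants $\delta,\varepsilon_0,\Lambda,C$ with the following property. Suppose that the bases are $\varepsilon_0$-incoherent, $n\ge Cd$, and $(\theta,g)$ is admissible. With probability at least $1-e^{-d}$, every iterate $t^k$ of Algorithm 1 satisfies $\|t^k-\theta\|\le2^{-k}\delta$. In particular, after $O(\log n)$ iterations,*
$$\|\hat\theta-\theta\|\le\Lambda R.$$

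*Proof.* We write $C_0$ for constants that do not depend on $\delta$. We take $\delta$ small relative to them, and $\varepsilon_0\le\delta^2$. Other constants may depend on $\delta$.

**Step 1: narrow cells are frequent.** Let $w_0$ be the width of $Q+1$ independent uniform points in $[0,1]^r$. We claim that
$$\mathbb E\frac{\tau^2}{w_0^2+\tau^2}\ge c\chi(\tau)\qquad(\tau>0).\tag{3.1}$$
Since $w_0\le C$, this holds if $r\ge3$ or if $\tau$ is bounded below. So assume that $r\le2$ and $\tau$ is small.

Let $r=2$. With constant probability, the first $Q$ points admit Lagrange polynomials $P_1,\dots,P_Q$ of degree at most $q$ with coefficients bounded by $C$. For $u\le1$, the last point is within distance $u$ of $U_1$ with conditional probability at least $cu^2$. The vector $a$ is proportional to $(-P_1(U_{Q+1}),\dots,-P_Q(U_{Q+1}),1)$, so $|a_i|\le Cu$ for $2\le i\le Q$. Taking $i_0=1$ gives $w_0\le Cu+u^\alpha$. Thus $\mathbb P(w_0\le u)\ge cu^2$, and the left side of (3.1) is at least
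$$\int_\tau^1cu^2\,\frac{2u\tau^2}{(u^2+\tau^2)^2}\,du\ge c\tau^2\log(1/\tau).$$

Let $r=1$. Write the $q+2$ points as $x+u_i$ for $0\le i\le q+1$, with $u_0=0$. Consider configurations with $x\le1/2$, $u_{q+1}\in[1/4,1/2]$, and $0<u_i\le u_{i+1}/2$ for $1\le i\le q$. Here $a_i$ is proportional to $\prod_{j\ne i}(u_i-u_j)^{-1}$. For $i\ge1$ this gives
$$|a_i|u_i^\alpha\le|a_i/a_0|\,u_i^\alpha\le Cu_1\cdots u_i\,u_i^{\alpha-i}\le Cu_1\cdots u_q.$$
For $2\le j\le q$, let $\log u_j/\log\tau$ range over fixed disjoint closed subintervals of $(0,1/(2q))$, arranged in decreasing order. Let $0<u_1\le\tau/(u_2\cdots u_q)$, so that $u_1\le\sqrt\tau$. For small $\tau$ the separation conditions hold, and $w_0\le C\tau$. These configurations have volume at least
$$c\tau\prod_{j=2}^q\int\frac{du_j}{u_j}\ge c\tau\log^{q-1}(1/\tau).$$
This proves (3.1).

**Step 2: properties of the filter.** Let the $\hat z_i$ be independent $\mathcal N(0,I_r)$ vectors. Let $G:\mathbb R^r\to\mathbb R$ satisfy the derivative bounds of Definition 2.2 with $C_0$ in place of $K$. Let $D:\mathbb R^r\to\mathbb R^r$ be bounded by $C_0$ and Hölder continuous with exponent $\min(\alpha-1,1)$ and constant $C_0$. Put
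$$\mathbf G=(G(\hat z_i))_{i\le n},\qquad\bar\mu=\frac1{\operatorname{tr}\Pi}\sum_i\Pi_{ii}D(\hat z_i).$$
We claim that, with probability at least $1-Ce^{-cm(\rho)}$,
$$\frac{\rho^2\operatorname{tr}\Pi}{(\sigma+\rho)^2}\ge c\,m(\rho),\qquad\|\bar\mu-\mathbb ED(\hat z_1)\|\le C_0\delta,\qquad\|\Pi\mathbf G\|^2\le C(\sigma+\rho)^2\operatorname{tr}\Pi.\tag{3.2}$$

As a function of $U\in[\delta,1-\delta]^r$, $G$ satisfies the same derivative bounds with constant $C$. Taylor expansion at $U_{i_0}$ gives $|\langle a,\mathbf G\rangle|\le Cw$ in each full cell. Since $\omega w^2\le(\sigma+\rho)^2$, the third inequality always holds.

All cells have the same probability $\pi_0\ge c$ of being full. Condition on the cell, if any, that contains each $U_i$. The weights of the full cells are then independent and identically distributed in $[0,1]$. Cells have side at most $n^{-1/r}$, so by (3.1) the mean weight satisfies $\bar\omega\ge c\chi(n^{\alpha/r}(\sigma+\rho))$.

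Attach a fixed number $\varphi_I\in[-1,1]$ to each cell $I$. Apply Bernstein's inequality to the weights, and the bounded differences inequality to $\sum_{I\text{ full}}\varphi_I$. With probability at least $1-4e^{-cn\bar\omega}$,
$$\Big|\sum_{I\text{ full}}\omega_I\varphi_I-\bar\omega\pi_0\sum_I\varphi_I\Big|\le\delta\bar\omega\pi_0n.$$
Note that $n\bar\omega\ge cm(\rho)$. The choice $\varphi_I=1$ gives the first inequality in (3.2).

For the second, let $\varphi_I$ be a coordinate of the mean of $D/C_0$ over $I$. When $n\ge C$, the function $D$ varies by at most $\delta$ on each cell. The cells cover all but $2r\delta$ of the probability. The second inequality follows.

**Step 3: one iteration from a fixed point.** Fix a nonrandom $t\in\mathcal D$ with $\|t-\theta\|\le\rho\le\delta$. We claim that, with probability at least $1-Ce^{Cd-cm(\rho)}$, lines 1–4 give
$$\|\mathcal S(\tilde t)-\theta\|\le\rho/4\quad\text{simultaneously for all }\hat\mu\text{ with }\|\hat\mu-\mu\|_\infty\le\delta.\tag{3.3}$$

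By (2.1), the Gram matrix of the vectors $\Gamma t^{(j)}$ is within $C_0\delta$ of the identity. Put $W_i=(I-AA^T)x_i$ and $H=(I-AA^T)B$. Then $W_i$ is independent of $\hat z_i\sim\mathcal N(0,I_r)$. The columns of $H$ are $(I-AA^T)\Gamma(\theta^{(j)}-t^{(j)})$, so $\|H\|\le C_0\rho$. Define
$$G(z)=\mathbb E\,g(B^TAz+H^TW_1),\qquad D(z)=\mathbb E\,\nabla g(B^TAz+H^TW_1).$$
These functions meet the hypotheses of Step 2, and $\mathbb ED(\hat z_1)=\mu$. Condition on points $\hat z_i$ for which (3.2) holds.

The variables $\bar y_i=y_i-G(\hat z_i)$ are independent and centered. By Gaussian concentration, their subgaussian norms are at most $C(\sigma+\rho)$. Gaussian integration by parts gives $\mathbb E[\bar y_iW_i]=HD(\hat z_i)$. Since $v=\sum_{i,i'}\Pi_{ii'}W_iy_{i'}/\operatorname{tr}\Pi$, it follows that $\mathbb Ev=H\bar\mu$.

For a unit vector $u\in\mathbb R^p$, put $\mathbf w_i=\langle W_i,u\rangle$. Then
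$$\langle u,v\rangle\operatorname{tr}\Pi=\mathbf w^T\Pi\mathbf G+\mathbf w^T\Pi\bar y.$$
The first term is a centered Gaussian with variance at most $C(\sigma+\rho)^2\operatorname{tr}\Pi$. For the second, polarize and apply the Hanson–Wright inequality to the vectors $\mathbf w\pm\bar y/(\sigma+\rho)$, each of which has independent entries. Since $\|\Pi\|\le1$ and $\|\Pi\|_F^2\le\operatorname{tr}\Pi$, we obtain
$$\mathbb P\big(|\langle u,v-H\bar\mu\rangle|>\delta\rho\big)\le C\exp\Big(-c\frac{\rho^2\operatorname{tr}\Pi}{(\sigma+\rho)^2}\Big)\le Ce^{-cm(\rho)}.$$
A union bound over the net gives $\|\Gamma^T(v-H\bar\mu)\|_*\le C_0\delta\rho$ with the claimed probability.

The rest of the step is deterministic. Put $h=\sum_j\bar\mu_j(\theta^{(j)}-t^{(j)})$, and write $AA^T\Gamma h=\sum_j\lambda_j\Gamma t^{(j)}$. Then $\|h\|,\|\lambda\|\le C_0\rho$, and
$$H\bar\mu=\Gamma h',\qquad h'=h-\sum_j\lambda_jt^{(j)}\in\mathcal D_2.$$
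Let $\theta'=\sum_j(\hat\mu_j-\lambda_j)\theta^{(j)}\in\mathcal D$. We have
$$\sum_j\hat\mu_jt^{(j)}+h'-\theta'=\sum_j(\hat\mu_j-\lambda_j-\bar\mu_j)(t^{(j)}-\theta^{(j)}),$$
and the right side has norm at most $C_0\delta\rho$. Moreover,
$$\Gamma^Tv-h'=\Gamma^T(v-H\bar\mu)+(\Gamma^T\Gamma-I)h'.$$
The two inequalities in (2.1) therefore give $\|\tilde t-\theta'\|\le C_0\delta\rho$. Each coefficient $\hat\mu_j-\lambda_j$ is at least $1/(2K)$. Hence $\mathcal S(\theta')=\theta$ and $\|\mathcal S(\tilde t)-\theta\|\le C_0\delta\rho$. This proves (3.3) for small $\delta$.

**Step 4: initialization and reuse of the samples.** Gaussian integration by parts gives $\mathbb E[y_ix_i]=\Gamma\bar\theta$, where $\bar\theta=\sum_j\mu_j\theta^{(j)}$. The $y_i$ have bounded subgaussian norms. By Bernstein's inequality and the net,
$$\|\Gamma^T(X^Ty/n-\Gamma\bar\theta)\|_*\le\delta^2$$
with probability at least $1-2e^{Cd-cn}$. By (2.1), the initial $\tilde t$ is then within $C_0\delta^2$ of $\bar\theta$. Thus $\|\hat\mu-\mu\|_\infty\le\delta$ and $\|t^0-\theta\|\le\delta$.

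Put $\rho_k=2^{-k}\delta$. Let $\mathcal L_k$ be the set of $t\in\mathcal D$ with $t=[t]_{\rho_k}$ and $\|t-\theta\|\le\rho_k$. This set is not random. A volume comparison shows that each block support contributes at most $C^{Js}$ points, so $|\mathcal L_k|\le e^{Cd}$.

Apply Step 3 to every point of every $\mathcal L_k$ with $\rho_k>\Lambda R$. There are $O(\log n)$ such $k$. By (2.2), the total failure probability is at most
$$Ce^{Cd}\Big(\sum_{j\ge0}e^{-c(2^j\Lambda)^{1/q}d}+e^{-cn}\log n\Big).$$
This is at most $e^{-d}$ when $\Lambda$ and $n/d$ are large. Outside the failure event, $t^k\in\mathcal L_k$ implies $\|t^{k+1}-\theta\|\le\rho_k/4+\rho_{k+1}/2=\rho_{k+1}$, so $t^{k+1}\in\mathcal L_{k+1}$. Induction completes the proof. ∎

In the noiseless model of [1], Theorem 3.1 gives accuracy $\kappa$ from $O(d+(d/\kappa)^{1/(\alpha+1)})$ samples, in place of $O(d/\kappa^2)$. With long blocks, $O(s)$ samples already give error $O(s^{-\alpha})$. The next theorem shows that no estimator does better, whatever its running time.

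**Theorem 3.2.** *Suppose that the bases are $\varepsilon_0$-incoherent for a sufficiently small constant $\varepsilon_0$, that $s\ge2b$, and that $n\ge Cd$. For every estimator $\hat\theta(X,y)$ there is an admissible pair $(\theta,g)$ such that*
$$\mathbb P\big(\|\hat\theta-\theta\|\ge cR\big)\ge1/3.$$
*The link can be chosen with all first partial derivatives in $[1/2,2]$.*

*Proof.* We draw $\theta$ and $g$ independently of $X$ and bound the information that the data carry about $\theta$. Let $\rho$ be a small constant multiple of $R$.

**Step 1: the parameters.** By the Varshamov–Gilbert bounds [23, §4.3], there is a set $\mathcal H\subset\mathbb R^p$ of unit vectors with pairwise distances at least $c$ and with $|\mathcal H|\ge\max(2,e^{cd})$, each supported on $s/b-1$ blocks other than the first. Indeed, sign vectors on a fixed support give $e^{cs}$ points. Normalized indicators of different supports give $e^{c(s/b)\log(ep/s)}$ points when $p/s\ge C$. Take the larger family.

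Assume that $\Phi_1$ lies in group 1. For $j\ge2$, fix $\theta^{(j)}$ to be a coordinate vector. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^p$, and for $h\in\mathcal H$ put
$$\beta_1=\Phi_1(\mathbf e+\lambda_hh)\big/\sqrt{1+\lambda_h^2}.$$
The other components in group 1 are zero.

Apply Gram–Schmidt to $\beta_r,\dots,\beta_1$, in this order, obtaining $o_r,\dots,o_1$. Only $o_1$ depends on $h$. Let $o^0$ be its value when $\lambda_h=0$. By incoherence, the tangent of the angle between $o_1$ and $o^0$ is $(1+O(\varepsilon_0))\lambda_h$. By continuity we can choose $\lambda_h\in[\rho/2,2\rho]$ so that this tangent equals $\rho$. The resulting parameters $\theta$ are $c\rho$-separated.

Put $z_i=(\langle x_i,o_j\rangle)_{j\le r}$. Then $z_i\sim\mathcal N(0,I_r)$ and $z_i=M_hB^Tx_i$, where $\|M_h-I\|\le C\varepsilon_0$.

**Step 2: the links.** Fix a smooth function $\psi$ that equals $1$ on $[-1,1]^r$ and vanishes outside $[-2,2]^r$. A *patch* $P$ consists of a scale $\ell=2^{-k}n^{-1/r}$, with $k\ge0$ an integer, and a center $z_P\in\ell\mathbb Z^r$. For a coefficient vector $v\in\mathbb R^Q$, put
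$$f_{P,v}(z)=c_1\ell^\alpha\,\psi\Big(\frac{z-z_P}\ell\Big)\sum_{|\iota|\le q}v_\iota\Big(\frac{z-z_P}\ell\Big)^{\iota}.$$
Let $f=\sum_Pf_{P,v_P}$. All entries of the $v_P$ are independent, with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$ and has finite Fisher information.

Patches of one scale have bounded overlap, so their sum has derivatives of order $j$ bounded by $Cc_1\ell^{\alpha-j}$ for $j\le q+1$. These bounds are summable over scales for $j\le q$. Since $0<\gamma<1$, we also have $\sum_\ell\min(\ell^\gamma,u\ell^{\gamma-1})\le Cu^\gamma$. Thus $f$ has Hölder norm at most $Cc_1$.

Let $\tilde g(z)$ be $f(z)$ plus the sum of the coordinates of $z$, and put $g=\tilde g\circ M_h$. For small $c_1$ and $\varepsilon_0$, every resulting pair is admissible and has first partial derivatives in $[1/2,2]$. The observations are $y_i=\tilde g(z_i)+e_i$.

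**Step 3: reduction to a Fisher information.** Draw $h$ uniformly from $\mathcal H$. Let $\zeta\in\mathbb R^n$ collect the first coordinates of the $z_i$, and let $z_-$ collect the other coordinates. Then
$$Xo^0=(\zeta+\rho N)\big/\sqrt{1+\rho^2},$$
where $N$ is standard Gaussian and independent of $(z,y)$. In particular, $Z=(\zeta+\rho N,z_-)$ is a function of $X$ alone. Put $V=(y,z_-)$. Since $y$ depends on $(h,X)$ only through $z$,
$$I(h;X,y)=I(h;y\mid X)\le I(h,X;y\mid Z)=I(N;y\mid Z)\le I(N;\zeta+\rho N\mid V).$$
Applying de Bruijn's identity conditionally on $V$ gives
$$I(h;X,y)\le\int_0^\rho\xi\,\mathcal J(\xi)\,d\xi,\tag{3.4}$$
where $\mathcal J(\xi)$ is the expected squared norm of the score of $\zeta+\xi N$ given $V$.

**Step 4: the score.** Define the *slack* at sample $i$ by
$$A_i=\sup\{f_{P,v}(z_i):\ P\text{ a patch},\ \|v\|\le1,\ f_{P,v}(z_j)=0\text{ for all }j\ne i\}.$$
The constraints do not involve $z_i$, and the functions $f_{P,v}$ are uniformly bounded and uniformly Lipschitz. Hence $A_i\le C$, and $A_i$ is $C$-Lipschitz in $z_i$. Step 5 shows that $A_i>0$ almost surely. We claim that
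$$\mathcal J(\xi)\le C\sum_i\mathbb E\,(A_i+\sigma+\xi)^{-2}\qquad(0<\xi\le1).\tag{3.5}$$

Let $\varphi=\varphi(\zeta+\xi N,V)$ be a smooth test function with compact support. Write $\partial_i\varphi$ for its derivative in the $i$th coordinate of its first argument. We first construct a variable $T_i$, not depending on $\varphi$, such that
$$\mathbb E[\partial_1\tilde g(z_i)\,\partial_{y_i}\varphi\mid z,N]=\mathbb E[T_i\varphi\mid z,N],\qquad\mathbb E[T_i^2\mid z]\le C(A_i+\sigma)^{-2}.\tag{3.6}$$

If $\sigma\ge A_i$, integrate by parts in $e_i$ and take $T_i=\partial_1\tilde g(z_i)e_i/\sigma^2$. Otherwise choose, measurably in $z$, a feasible pair $(P,v)$ with $f_{P,v}(z_i)\ge A_i/2$. Moving $v_P$ in the direction $v$ changes $y_i$ and no other observation. Let $\varpi$ be the density of $v_P$. Integration by parts in this direction gives (3.6) with
$$T_i=-\frac{\partial_1\tilde g(z_i)\,\langle\nabla\log\varpi(v_P),v\rangle+\partial_1f_{P,v}(z_i)}{f_{P,v}(z_i)}.$$

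Next put $\eta=\min\{1,((A_i+\sigma)/\xi-1)_+\}$, which is Lipschitz in $\zeta_i$. Holding $f$, $e$, $N$ and the other coordinates of $z$ fixed, we have
$$\frac{d}{d\zeta_i}(\eta\varphi)=\varphi\,\partial_{\zeta_i}\eta+\eta\,\partial_i\varphi+\eta\,\partial_1\tilde g(z_i)\,\partial_{y_i}\varphi.$$
By Gaussian integration by parts, the left side has expectation $\mathbb E[\zeta_i\eta\varphi]$. Integration by parts in $N_i$ gives $\mathbb E[(1-\eta)\partial_i\varphi]=\mathbb E[(1-\eta)N_i\varphi]/\xi$. Combining these identities with (3.6) yields
$$\mathbb E[\partial_i\varphi]=\mathbb E[S_i\varphi],\qquad S_i=(1-\eta)\frac{N_i}{\xi}+\eta\zeta_i-\partial_{\zeta_i}\eta-\eta T_i.$$
Up to sign, the $i$th coordinate of the score is therefore $\mathbb E[S_i\mid\zeta+\xi N,V]$.

The first and third terms of $S_i$ vanish when $A_i+\sigma>2\xi$, and $|\partial_{\zeta_i}\eta|\le C/\xi$. The last term vanishes when $A_i+\sigma\le\xi$. The second term has second moment at most $1$, and $A_i+\sigma+\xi\le C$. Hence $\mathbb ES_i^2\le C\,\mathbb E(A_i+\sigma+\xi)^{-2}$. Jensen's inequality gives (3.5).

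**Step 5: small slack is rare.** Put $\tilde A=n^{\alpha/r}A_i$. We prove the counterpart of (3.1):
$$\mathbb E\frac{\tau^2}{\tilde A^2+\tau^2}\le C\chi(\tau).\tag{3.7}$$
We may assume that $\tau<1$. Let $u_1\le\dots\le u_{q+1}$ be the distances from $z_i$ to its nearest neighbors, multiplied by $n^{1/r}$ and capped at $1$.

Choose a patch of scale $\ell\asymp u_{q+1}n^{-1/r}$ whose bump equals $1$ at $z_i$ and is supported in the open ball of radius $u_{q+1}n^{-1/r}$ about $z_i$. This ball contains at most $q$ other points $z_j$. For each of them, form the affine function
$$z\mapsto\frac{\langle z-z_j,\,z_i-z_j\rangle}{\ell\,\|z_i-z_j\|}.$$
The product of these functions has degree at most $q$, has bounded coefficients in the patch coordinates, and vanishes at all those $z_j$. Therefore
$$\tilde A\ge c\,u_{q+1}^\alpha\prod_{j\le q}\frac{u_j}{u_{q+1}}=c\,u_1\cdots u_q\,u_{q+1}^\gamma.\tag{3.8}$$

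When $r=2$ and $q\ge2$, this can be improved. Let $\vartheta$ be the angle at $z_i$ between its two nearest neighbors, and suppose that $u_2<u_{q+1}$. The line through these neighbors has distance at least $\frac12u_1|\sin\vartheta|\,n^{-1/2}$ from $z_i$. One affine function vanishing on that line can replace the first two factors. Hence $u_2$ may be replaced in (3.8) by $\max\{u_2,u_{q+1}|\sin\vartheta|\}$. This is trivially true when $u_2=u_{q+1}$ as well.

Given $z_i$, each rescaled offset $n^{1/r}(z_j-z_i)$ has density at most $1/n$. Summing over the possible neighbors shows that the law of $(u_1,\dots,u_{q+1})$ is dominated by $C\nu^{\otimes(q+1)}$ on ordered tuples. Here $\nu$ is $u^{r-1}du$ on $(0,1)$ plus a unit mass at $1$. For $r=2$, the angle $\vartheta$ may be taken uniform and independent in this bound.

*Case $r\ge3$.* Since $\int u^{-2}d\nu<\infty$, (3.8) gives $\mathbb E\tilde A^{-2}\le C$. This implies (3.7).

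*Case $r=1$.* For $x\le1$ we have $\nu^{\otimes q}\{u_1\cdots u_q\le x\}\le Cx\log^{q-1}(e/x)$. Also $\int u^{-\gamma}d\nu<\infty$. Hence $\mathbb P(\tilde A\le x)\le Cx\log^{q-1}(e/x)$ for $x\le1$.

*Case $r=2$.* Write the lower bound for $\tilde A$, in its improved form if $q\ge2$, as $cu_1Y$. Since $\nu((0,x])\le Cx^2$, we have $\mathbb P(\tilde A\le x)\le Cx^2\int Y^{-2}$, where the integral is over the remaining variables. For $q=1$ this integral is $\int u^{-2\gamma}d\nu<\infty$. For $q\ge2$, averaging over $\vartheta$ gives
$$\mathbb E_\vartheta\max\{u_2,u_{q+1}|\sin\vartheta|\}^{-2}\le\frac{C}{u_2u_{q+1}}.$$
Now integrate $u_2,\dots,u_q$ in turn, using $\int_{u\le x}u^{-1}d\nu\le2x$. What remains is again $C\int u^{-2\gamma}d\nu$. Hence $\mathbb P(\tilde A\le x)\le Cx^2$.

In the last two cases, (3.7) follows because its left side is at most $4\sum_{j\ge0}4^{-j}\,\mathbb P(\tilde A\le2^j\tau)$.

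**Step 6: conclusion.** Apply (3.7) with $\tau=n^{\alpha/r}(\sigma+\xi)$. Then (3.5) gives $\mathcal J(\xi)\le Cm(\xi)/\xi^2$. By (2.2), $m(\xi)\le(\xi/R)^{1/q}d$ for $\xi\le R$. So (3.4) yields
$$I(h;X,y)\le C\int_0^\rho m(\xi)\frac{d\xi}{\xi}\le C(\rho/R)^{1/q}d.$$
When $\rho/R$ is a small enough constant, Fano's inequality shows that every rule misidentifies $h$ with probability at least $1/3$. The parameters are $c\rho$-separated, so every estimator has error at least $c\rho/2$ with probability at least $1/3$ under the prior. The prior is independent of $X$ and $e$, so the same holds for some fixed admissible pair. ∎

The experiments in [1] use a sigmoid link. For such links, the price of not knowing $g$ is exponentially small.

**Theorem 3.3.** *In the setting of Theorem 3.1, suppose also that $g$ extends holomorphically to $\{z\in\mathbb C^r:\max_j|\operatorname{Im}z_j|<1/K\}$, with first partial derivatives bounded by $K$ there. With a different filter and stopping radius, Algorithm 1 uses polynomially many arithmetic operations and, with probability at least $1-e^{-d}$, returns $\hat\theta$ with*
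$$\|\hat\theta-\theta\|\le C\big(\sigma\sqrt{d/n}+e^{-cn^{1/r}}\big).$$

*Proof.* Let $\Omega\subset\mathbb R^r$ be the box corresponding to $[\delta,1-\delta]^r$. The function $G$ from Step 3 of Theorem 3.1 is holomorphic and bounded by $C$ on a fixed complex neighborhood of $\Omega$. Divide $\Omega$ into a constant number of sufficiently small cubes. By Cauchy's estimates, $G$ is within $C2^{-\Delta}$ of a polynomial of degree $\Delta$ on each cube. Choose $\Delta=\lfloor cn^{1/r}\rfloor$ so that these piecewise polynomials form a space of dimension at most $\delta n$.

Let $\Pi$ be the orthogonal projection onto the vectors that are supported on $\{i:\hat z_i\in\Omega\}$ and annihilate this space. With probability at least $1-e^{-cn}$ we have $\sum_i(1-\Pi_{ii})\le C_0\delta n$. Hoeffding's inequality for $n^{-1}\sum_iD(\hat z_i)$ then gives the second inequality in (3.2). The first holds with $m(\rho)=n\rho^2/(\sigma+\rho)^2$, and the third holds whenever $\rho\ge2^{-\Delta}$.

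Steps 3 and 4 of Theorem 3.1 used only (3.2), the growth bound (2.2), the relation $0\preceq\Pi\preceq I$, and the fact that $\Pi$ is determined by the $\hat z_i$ and $\rho$. All of these hold here. Those steps therefore apply with stopping radius $\Lambda\sigma\sqrt{d/n}+2^{-\Delta}$. There are now $O(n)$ iterations, a factor that the term $e^{-cn}$ in the union bound absorbs. ∎

In particular, noiseless demixing through an unknown sigmoid requires only $O(s+\log(1/\kappa))$ samples for accuracy $\kappa$ when $b\ge\log(ep/s)$.

The constants above depend on $J$, $\alpha$ and $K$, and operation counts assume exact arithmetic. The algorithm is given $\alpha$, $K$ and an upper bound $\sigma$ on the noise level. Both the upper and lower bounds use the Gaussian design. The condition $\mu_j\ge1/K$ excludes even links, such as the link of phase retrieval.

## References

1. M. Soltani and C. Hegde. Iterative thresholding for demixing structured superpositions in high dimensions. arXiv:1701.06597, 2017.
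2. M. Soltani and C. Hegde. Fast algorithms for demixing sparse signals from nonlinear observations. *IEEE Trans. Signal Process.*, 2017.
3. M. McCoy and J. Tropp. Sharp recovery bounds for convex demixing, with applications. *Found. Comput. Math.*, 2014.
4. Y. Plan and R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inform. Theory*, 2016.
5. Y. Plan, R. Vershynin and E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference*, 2017.
6. R. Takbiri. Demixing sparse signals from nonlinear observations using generalized non-convex regularization. arXiv:2607.10618, 2026.
7. P. Abdalla, R. Balan and J. Chen. Uniform recovery of structured signals from nonlinear observations: improved error rates. arXiv:2604.20075, 2026.
8. J. Chen and M. Yuan. Optimal quantized compressed sensing via projected gradient descent. arXiv:2407.04951, 2024.
9. P. Boufounos. Reconstruction of sparse signals from distorted randomized measurements. *ICASSP*, 2010.
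10. H. Nguyen, V. Goyal and L. Varshney. Frame permutation quantization. arXiv:0909.1599, 2009.
11. S. Chen and R. Meka. Learning polynomials in few relevant dimensions. *COLT*, 2020.
12. A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian and D. Picard. Capturing ridge functions in high dimensions from point queries. *Constr. Approx.*, 2012.
13. M. Hristache, A. Juditsky, J. Polzehl and V. Spokoiny. Structure adaptive approach for dimension reduction. *Ann. Statist.*, 2001.
14. A. Yatchew. An elementary estimator of the partial linear model. *Economics Letters*, 1997.
15. J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
16. Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, 2020.
17. A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
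18. R. Baraniuk, V. Cevher, M. Duarte and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory*, 2010.
19. M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
20. A. Barron. Entropy and the central limit theorem. *Ann. Probab.*, 1986.
21. D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.
22. N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory*, 1965.
23. P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.
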